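# Contractivity and stability of the Bellman filter from one chain of inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a simpler proof of the main theorem on the Bellman filter (Lange, 2024, Th. 1), according to which the update is bounded, stable in the prediction and contractive in mean squared error. Stability and contractivity, originally proved by separate matrix calculations, are read off from one line of scalar inequalities. No matrix square roots, eigenvalues of matrix products or formulas for induced norms are needed. The stability bound is at least as sharp as the original wherever the original is true. As printed, that bound can fail for non-concave log densities, and its strict version can fail for strictly concave ones; I determine exactly when. Stability over time follows as a short consequence.

## 1 Introduction

### 1.1 State-space models and the Bellman update

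In a state-space model, a hidden state $\alpha_t\in\mathbb R^m$ generates an observation $y_t\sim p(y_t|\alpha_t)$. Write $\ell:=\log p$. Given a prediction $a_{t|t-1}$ and a positive definite precision matrix $I_{t|t-1}$, the Bellman filter of Lange (2024) with linear Gaussian state dynamics estimates the state by

$$
a_{t|t}:=\arg\max_{a\in\mathbb R^m}V_t(a),\qquad V_t(a):=\ell(y_t|a)-\tfrac12(a-a_{t|t-1})'I_{t|t-1}(a-a_{t|t-1}).\tag{1}
$$

Lange's main theorem bounds (1) the length of the step, (2) the derivative of the update with respect to the prediction and (3) the mean squared error (MSE) of the update.

### 1.2 Primary contribution: One argument for stability and contractivity

I show that parts 2 and 3 are two readings of the same chain of inequalities (Lemma 1). For part 2, the chain is applied to a directional derivative of the update. For part 3, it is applied to the filtering error. In both cases its hypothesis comes directly from the first-order condition for (1). Part 1 already has a one-line proof, which I retain.

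### 1.3 Secondary contribution: The exact scope of the stability bound

Parts 1 and 3 are proved with their original constants. Part 2 cannot be proved exactly as printed, because it has counterexamples (section 3.2). I prove a bound that holds under the original hypotheses and implies the printed inequality in every case in which that inequality is true.

### 1.4 Existing proofs and their limitations

Table 1 lists the closest arguments. For part 2, Lange (2024, Supplement L) combines an eigenvalue inequality for matrix products with a spectral formula for the weighted norm. For part 3, he starts afresh, multiplying the first-order condition by $I_{t|t-1}^{-1/2}$, squaring it and discarding a term. The shortest Jacobian argument I know of is that of Hansen and Tong (2026, App. E.3), which symmetrises the Jacobian by a change of coordinates. That calculation does not yield part 3.

**Table 1: Tools used once the first-order condition is available.**

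| | Weight | Stability | MSE bound |
|---|---|---|---|
| Lange (2024) | Matrix | Eigenvalues of products, norm formula, matrix square roots | Separate calculation with matrix square roots |
| Hansen and Tong (2026, App. E.3) | Matrix | Ordering of inverses, matrix square roots, largest eigenvalue | Not part of this calculation |
| Khaled and Jin (2023), Richtárik et al. (2024) | Scalar | Contraction lemma for proximal maps | Same lemma at a shifted point |
| This article | Matrix | Line (4) | Line (4) |

The ingredients used here are not new. Pairing an optimality condition with the error and applying the Cauchy–Schwarz inequality is the classical proof that proximal maps are non-expansive (e.g. Rockafellar, 1976). Shifting the prediction by the score at the true state appears in Lange's proof and in the scalar-weight analyses in Table 1. The improved stability constant is also known: see Lange et al. (2026, Lemma 1) for concave log densities and Donker van Heel et al. (2026, Th. 1) for non-concave ones. My comparison with these last two articles concerns their statements only.

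The contribution is to obtain both matrix-weighted bounds from one calculation. Quoting the sharp Lipschitz constant, as one can for scalar weights, would not achieve this. For $I_{t|t-1}=\operatorname{diag}(1,10)$ and concavity parameter $\epsilon=1$, that route controls the error with weight $\operatorname{diag}(1.21,12.1)$, whereas part 3 requires $\operatorname{diag}(3,12)$.

## 2 Main idea: One chain of inequalities

**Notation:** The Euclidean norm is $\|\cdot\|$, the identity matrix is $\mathbb 1$, and $\lambda_{\min}$ and $\lambda_{\max}$ denote extreme eigenvalues. For a symmetric positive definite matrix $W$, put $\|x\|_W:=\sqrt{x'Wx}$ and $\|M\|_W:=\max_{\|x\|_W=1}\|Mx\|_W$. Derivatives of $\ell$ are taken with respect to the state.

Let the eigenvalues of $W$ lie in $[\nu_{\min},\nu_{\max}]\subset(0,\infty)$. Then $\|x\|^2$ lies between $\|x\|_W^2/\nu_{\max}$ and $\|x\|_W^2/\nu_{\min}$. Hence, for every real $\mu$,

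$$
\mu\|x\|^2\ \ge\ \omega(\mu)\|x\|_W^2,\qquad\text{where }\ \omega(\mu):=\min\{\mu/\nu_{\min},\ \mu/\nu_{\max}\}.\tag{2}
$$

**Lemma 1.** *Suppose $\mu>-\nu_{\min}$ and $e,z\in\mathbb R^m$ satisfy*

$$
e'W(z-e)\ \ge\ \mu\|e\|^2.\tag{3}
$$

*Then* (a) $\|e\|_W\le\|z\|_W/(1+\omega(\mu))$ *and* (b) $\|e\|_W^2+2\mu\|e\|^2\le\|z\|_W^2$.

*Proof.* Use, in order, (2), then (3) with the Cauchy–Schwarz inequality, then $xy\le(x^2+y^2)/2$:

$$
(1+\omega(\mu))\|e\|_W^2\ \le\ \|e\|_W^2+\mu\|e\|^2\ \le\ \|e\|_W\|z\|_W\ \le\ \tfrac12\|e\|_W^2+\tfrac12\|z\|_W^2.\tag{4}
$$

As $1+\omega(\mu)>0$, the first and third expressions give (a). The second and fourth give (b). ∎

Below, $z$ is a discrepancy entering the update and $e$ is the discrepancy leaving it. The vector $W(z-e)$ is minus the resulting change in the score, so condition (3) is just the assumed curvature of $\ell$.

## 3 Theory: Contractivity and stability

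### 3.1 Contractivity at a fixed time step

The assumptions are those of Lange (2024).

**Assumption 1 (Concavity).** Almost surely, $\ell(y_t|\cdot)$ is finite on $\mathbb R^m$ and (a) concave, (b) strictly concave or (c) $\epsilon$-strongly concave for some $\epsilon>0$, meaning that $\ell(y_t|\cdot)+\frac\epsilon2\|\cdot\|^2$ is concave.

**Assumption 2 (Differentiability).** Almost surely, $\ell(y_t|\cdot)$ belongs to (a) $C^1(\mathbb R^m)$ or (b) $C^2(\mathbb R^m)$.

**Assumption 3 (Bounded information).** The score at the true state, $s_t:=\nabla\ell(y_t|\alpha_t)$, satisfies $\mathbb E\|s_t\|^2\le\sigma^2<\infty$.

Like the original, part 3 takes the model to be regular in the sense that the score identity $\mathbb E[s_t|\alpha_t]=0$ holds. Supplement D shows that this identity is automatic when the state has a positive continuous density, and that it is necessary for part 3 when the state is non-random.

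**Theorem 1 (Contractivity of the MSE; Lange, 2024, with part 2 amended).** *Fix $t\ge1$, a vector $a_{t|t-1}$ and a symmetric positive definite matrix $W=I_{t|t-1}$ with extreme eigenvalues $\nu_{\min}$ and $\nu_{\max}$. Consider update (1).*

1. **Boundedness of updates:** *If Assumption 1a holds, then almost surely the maximiser exists, is unique and obeys*
$$
\tfrac12\|a_{t|t}-a_{t|t-1}\|_W^2\ \le\ \ell(y_t|a_{t|t})-\ell(y_t|a_{t|t-1}).\tag{5}
$$

2. **Stability for a single time step:** *Suppose Assumption 2b holds and, almost surely, $\lambda_{\max}(\nabla^2\ell(y_t|a))<\nu_{\min}$ for every $a$. Put $H_t:=-\nabla^2\ell(y_t|a_{t|t})$, $\mu_t:=\lambda_{\min}(H_t)$ and $J_t:=\mathrm da_{t|t}/\mathrm da_{t|t-1}'$. Almost surely, $J_t$ exists and*
$$
\|J_t\|_W\ \le\ \frac1{1+\omega(\mu_t)}.\tag{6}
$$
*When $\mu_t\ge0$, this implies the original bound*
$$
\|J_t\|_W\ \le\ 1-\frac{\mu_t}{\nu_{\max}+\lambda_{\max}(H_t)}.\tag{7}
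$$
*Both right-hand sides are at most one under Assumption 1a. They are below one precisely when $\mu_t>0$, as under Assumption 1c.*

3. **Contractivity of the quadratic error:** *If Assumptions 1c, 2a and 3 hold, then*
$$
\mathbb E\|a_{t|t}-\alpha_t\|^2_{W+2\epsilon\mathbb 1}\ \le\ \mathbb E\|a_{t|t-1}-\alpha_t\|_W^2+\frac{\sigma^2}{\nu_{\min}}.\tag{8}
$$

Supplement A contains the proof. The other supplements concern the scope of the theorem and its consequences.

### 3.2 Scope of the original stability bound

Lange (2024) asserts (7) for either sign of $\mu_t$. The next result shows that Theorem 1 omits no true case of that assertion.

**Proposition 1 (Validity of the original bound).** *In the setting of part 2, inequality (7) holds if and only if $\mu_t\ge0$ or both $W$ and $H_t$ are multiples of $\mathbb 1$. In either case it follows from (6).*

Supplement B gives the proof, together with a Cauchy model in which (7) fails with positive probability.

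The original also asserts that the right-hand side of (7) is below one under Assumption 1b. However, a strictly concave function can have a singular Hessian, and Supplement B gives a model in which $J_t=1$ with positive probability. What remains true under Assumptions 1b and 2a is that the update moves any two distinct predictions strictly closer together.

### 3.3 Stability over time

Lange's second theorem needs the same amendment and follows from the same lemma.

**Theorem 2 (Stability of the time-invariant filter).** *For all $t\ge1$, let $a_{t|t-1}=c+Ta_{t-1|t-1}$ and use update (1) with $I_{t|t-1}=W$, whose eigenvalues lie in $[\nu_{\min},\nu_{\max}]\subset(0,\infty)$. Suppose Assumption 2b holds and, almost surely, $\lambda_{\min}(-\nabla^2\ell(y_t|a))\ge\mu_{\min}>-\nu_{\min}$ for all $t$ and $a$. Put $\delta:=\lambda_{\min}(W-T'WT)$. Then, almost surely,*

$$
\left\|\frac{\mathrm da_{t|t}}{\mathrm da_{0|0}'}\right\|_W\ \le\ \left(\frac{\sqrt{1-\omega(\delta)}}{1+\omega(\mu_{\min})}\right)^{t}.\tag{9}
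$$

See Supplement C for the proof. The initial condition is forgotten exponentially fast if the ratio in (9) is below one. For $0\le\mu_{\min}\le\mu_{\max}$,

$$
\frac1{1+\omega(\mu_{\min})}\le1-\frac{\mu_{\min}}{\nu_{\max}+\mu_{\max}},
$$

so the original bound and its convergence criterion are recovered. For $\mu_{\min}<0$, the original bound fails in the Cauchy model of Supplement B.

## 4 Conclusion

The stability and the mean-square contractivity of the Bellman update both follow from line (4). The argument treats a matrix weight as easily as a scalar one and allows curvature of either sign. It gives the original MSE bound and every valid case of the original single-step stability bound, and supplies a correct constant in the remaining cases.

## A Proof of Theorem 1

Fix an observation for which the relevant assumptions hold. Abbreviate $\ell(\cdot):=\ell(y_t|\cdot)$, $u:=a_{t|t}$ and $b:=a_{t|t-1}$. When $\ell$ is differentiable, the first-order condition for (1) is

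$$
W(u-b)=\nabla\ell(u).\tag{A.1}
$$

**1.** A finite concave function is continuous and lies below some affine function. Thus $V_t$ is continuous, strictly concave and tends to $-\infty$ as $\|a\|\to\infty$, so it has a unique maximiser. As in Lange (2024), inequality (5) is $V_t(u)\ge V_t(b)$ rearranged.

**2.** The Hessian $\nabla^2\ell-W$ of $V_t$ is negative definite everywhere. Hence (A.1) characterises the maximiser, which is differentiable in $b$ by the implicit function theorem.

Take any $z$ and set $e:=J_tz$. Differentiating (A.1) in the direction $z$ gives $W(z-e)=H_te$, so (3) holds with $\mu=\mu_t>-\nu_{\min}$. Lemma 1(a) yields (6).

For $\mu_t\ge0$, the right-hand side of (6) equals $1-\mu_t/(\nu_{\max}+\mu_t)$, and (7) follows from $\mu_t\le\lambda_{\max}(H_t)$. Each right-hand side, minus one, has the sign of $-\mu_t$. Assumptions 1a and 1c give $\mu_t\ge0$ and $\mu_t\ge\epsilon$, respectively.

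**3.** Set $e:=u-\alpha_t$ and $z:=b-\alpha_t+W^{-1}s_t$. By (A.1), $W(z-e)=\nabla\ell(\alpha_t)-\nabla\ell(u)$, so strong concavity gives (3) with $\mu=\epsilon$. Lemma 1(b) yields

$$
\|u-\alpha_t\|^2_{W+2\epsilon\mathbb 1}\ \le\ \|z\|_W^2\ =\ \|b-\alpha_t\|_W^2+2(b-\alpha_t)'s_t+s_t'W^{-1}s_t.
$$

If $\mathbb E\|b-\alpha_t\|_W^2=\infty$, then (8) is trivial. Otherwise the middle term is integrable and has mean zero by the score identity, while the last term has mean at most $\sigma^2/\nu_{\min}$. This proves (8). ∎

## B Proof of Proposition 1 and counterexamples

The case $\mu_t\ge0$ is covered by Theorem 1. If $W$ and $H_t$ are multiples of $\mathbb 1$, the right-hand sides of (6) and (7) coincide.

Conversely, suppose $\mu_t<0$ and (7) holds. Let $v$ be any unit vector with $H_tv=\mu_tv$, and put $w:=v'Wv$. Since $W+H_t$ is positive definite and $J_t=(W+H_t)^{-1}W$, the Cauchy–Schwarz inequality gives

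$$
w^2\ \le\ v'(W+H_t)v\cdot v'W(W+H_t)^{-1}Wv\ \le\ (w+\mu_t)\,w\,\|J_t\|_W.
$$

Therefore

$$
\|J_t\|_W\ \ge\ 1+\frac{|\mu_t|}{w+\mu_t}\ \ge\ 1+\frac{|\mu_t|}{\nu_{\max}+\lambda_{\max}(H_t)}.
$$

By (7), equality holds throughout, which forces $\mu_t=\lambda_{\max}(H_t)$ and $w=\nu_{\max}$. The first equality means $H_t=\mu_t\mathbb 1$, so every unit vector can serve as $v$. The second then gives $W=\nu_{\max}\mathbb 1$. ∎

**Failure without concavity.** Take $m=2$, $W=\mathbb 1$, $b=0$ and

$$
p(y|a)=\frac{1}{\pi\{1+(y-a_1)^2\}}.
$$

With $r:=y-a_1$, the negative Hessian is $\operatorname{diag}(h,0)$, where $h=2(1-r^2)/(1+r^2)^2\in[-\frac14,2]$. The hypotheses of part 2 therefore hold.

At the update, (A.1) gives $u_1=2r/(1+r^2)\in[-1,1]$. On the event $|y_t|>2$, which has positive probability, we thus have $|r|>1$ and $h<0$. There

$$
\|J_t\|_W=\frac1{1+h}\ >\ 1-h,
$$

and $1-h$ is the right-hand side of (7). At $y_t=3\sqrt3/2$, the two values are $4/3$ and $5/4$.

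With $t=1$, $T=\mathbb 1$ and $c=a_{0|0}=0$, the bound in Theorem 2 of Lange (2024) is $13/12$, or arbitrarily close to it if the eigenvalue ranges are taken open. It fails for all $y_1$ near $3\sqrt3/2$.

**Failure of strictness.** Let $C\subset[0,1]$ be a closed, nowhere dense set of positive Lebesgue measure. Choose $g$ with $g''(r)=\operatorname{dist}(r,C)$ and $\int\exp(-g)=1$, which is possible because $g$ grows cubically. Then $\ell(y|a):=-g(y-a)$ is strictly concave and twice continuously differentiable in $a\in\mathbb R$.

Take $W=1$ and $b=0$. By (A.1), the residual $r=y_t-u$ solves $y_t=r+g'(r)$. The map $r\mapsto r+g'(r)$ has derivative at least one, so it sends $C$ to a set of positive measure. Hence, with positive probability, $r\in C$, $H_t=0$ and $J_t=1$.

**What strict concavity does give.** Let Assumptions 1b and 2a hold, and let predictions $b\ne\tilde b$ have updates $u$ and $\tilde u$. Put $e:=u-\tilde u$ and $z:=b-\tilde b$, so that $W(z-e)=\nabla\ell(\tilde u)-\nabla\ell(u)$. By strict concavity, (3) holds for some $\mu>0$ depending on the pair. Lemma 1(a) then gives $\|u-\tilde u\|_W<\|b-\tilde b\|_W$.

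## C Proof of Theorem 2

Each objective in (1) is strongly concave, so all updates exist. The argument for part 2, with $\mu=\mu_{\min}$ in Lemma 1, gives $\|J_t\|_W\le1/(1+\omega(\mu_{\min}))$. By the definition of $\delta$ and by (2),

$$
\|Tx\|_W^2\ \le\ \|x\|_W^2-\delta\|x\|^2\ \le\ (1-\omega(\delta))\|x\|_W^2.
$$

The derivative in (9) equals $J_tT\cdots J_1T$. Multiplying the bounds completes the proof. ∎

## D Two conditions left implicit in the original

**Attainment of the maximum.** Part 2 presupposes that (1) has a maximiser. This holds almost surely. By Tonelli's theorem,

$$
\iint \exp\{V_t(a)\}\,\mathrm da\,\mathrm dy=\int\exp\{-\tfrac12\|a-b\|_W^2\}\,\mathrm da<\infty,
$$

where $\mathrm dy$ is the measure dominating the observations. Almost surely, therefore, the set $\{a:V_t(a)\ge V_t(b)-1\}$ has finite volume. It is also closed and convex with non-empty interior, hence compact, and the maximum is attained on it.

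**Score identity for a state with a density.** Let Assumptions 2a and 3 hold, and let $\alpha_t$ have a positive continuous density, as it does after a non-degenerate Gaussian transition. Since $\mathbb E\|s_t\|<\infty$, the function $a\mapsto\int\|\nabla p(y|a)\|\,\mathrm dy$ is locally integrable. For every smooth, compactly supported $\varphi$, Fubini's theorem and integration by parts give

$$
\int\varphi(a)\,\mathbb E[s_t|\alpha_t=a]\,\mathrm da=-\iint p(y|a)\nabla\varphi(a)\,\mathrm da\,\mathrm dy=-\int\nabla\varphi(a)\,\mathrm da=0.
$$

Thus $\mathbb E[s_t|\alpha_t]=0$ almost surely.

**Necessity of the score identity for a non-random state.** Let Assumptions 1c, 2a and 3 hold with $\alpha_t$ non-random, and suppose (8) holds for all $b$ and $W$. Fix $d\in\mathbb R^m$, take $W=\gamma\mathbb 1$ and $b=\alpha_t+d/\gamma$, and let $\gamma\to\infty$.

The pathwise inequality in Supplement A, which does not use the score identity, gives $\|u-\alpha_t\|\le\|d+s_t\|/\gamma\to0$. By (A.1), it follows that $\gamma(u-\alpha_t)=d+\nabla\ell(u)\to d+s_t$. Multiplying (8) by $\gamma$ and applying Fatou's lemma yields $\mathbb E\|d+s_t\|^2\le\|d\|^2+\sigma^2$. Hence $2d'\mathbb Es_t\le\sigma^2$ for every $d$, which forces $\mathbb Es_t=0$.
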